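\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled]{algorithm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vc}{\mathsf{c}}
\newcommand{\vd}{\mathsf{d}}
\newcommand{\vo}{\mathsf{o}}
\newcommand{\vr}{\mathsf{r}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The sample complexity of computing a Pareto front\\ in nonconvex stochastic multi-objective optimization}
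\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pareto-front methods for stochastic multi-objective optimization move a list of points along sampled gradients and filter it by dominance. We determine how many samples such a computation requires. We call a list an $\eps$-stationary front if, whatever the preferences of the decision maker, the best point of the list is $\eps$-stationary for those preferences.

For $m\ge2$ smooth nonconvex objectives, whose values and gradients are sampled with bounded variance, we prove that the dimension-free complexity of computing such a front is of order $\eps^{-2m-3}$, up to one logarithmic factor. The upper bound is attained by a list method that estimates most function values by integrating sampled gradients at several length scales. The lower bound holds for all randomized algorithms.

The exponent is set by the dominance test, since exact function values lower it to at most $2m+2$. In contrast with the computation of a single point, variance reduction cannot improve the rate, and a method that uses sampled gradients alone needs at least about $\eps^{-4m}$ samples.
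\end{abstract}

\section{Introduction}

A decision maker who faces conflicting criteria often cannot weigh them before seeing the available trade-offs. For this reason, \textit{a posteriori} methods for multi-objective optimization (MOO) return a list of points, from which one is chosen afterwards. When the criteria are expectations, such as the losses of a predictor on several groups of a population, the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\; F(x)=(f_1(x),\ldots,f_m(x))^\top,\qquad f_i(x)=\E[f_i(x,w)],
\end{equation}
and both the values and the gradients of $F$ have to be sampled. This paper asks how many samples it takes to compute the list when the objectives are smooth and possibly nonconvex.

Vector inequalities are componentwise, $\one$ is the vector of ones, $\|\cdot\|$ is the Euclidean norm, and $\Delta^m$ is the unit simplex. We write $S(x,\lambda)=\lambda^\top F(x)$. A point $x$ is Pareto stationary if $\nabla_xS(x,\lambda)=0$ for some $\lambda\in\Delta^m$. The number $m$ is fixed throughout, and constants may depend on it.

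\subsection{Deterministic multi-objective optimization}

Multi-gradient descent~\cite{FS} reaches one $\eps$-stationary point in $\cO(\eps^{-2})$ iterations~\cite{FVV}. Methods aimed at the whole front, such as direct multisearch~\cite{DMS} and front descent~\cite{LMP}, explore around the points of a list and keep whatever is not dominated. Their complexity analysis goes back to~\cite{CDGR}, where the volume of the dominated region bounds the number of successful iterations by $\cO(\eps^{-2m})$. Related bounds for other list methods are given in~\cite{CDLL,LMP,LL}. All of them rely on exact comparisons of function values. Oracle lower bounds for a single Pareto stationary point are proved in~\cite{Sampaio}.

\subsection{Stochastic multi-objective optimization}

\subsubsection{Single objective}

For $m=1$, the stochastic gradient method finds a point with gradient norm at most $\eps$ from $\cO(\eps^{-4})$ samples~\cite{GL}. If the sample functions are smooth and can be evaluated at several points, variance reduction needs only $\cO(\eps^{-3})$~\cite{SPIDER}. Both rates are optimal in high dimension~\cite{ACDFSW}. Neither method uses function values.

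\subsubsection{Multiple objectives}

The stochastic multi-gradient method was introduced in~\cite{MPD}. Liu and Vicente~\cite{LV} showed that its direction is biased and studied its rates for convex objectives. Later work controls the bias and covers nonconvex objectives~\cite{Chen,CFYC,MoCo,XBJ}. These results concern one stationary point.

Liu and Vicente also proposed a list method, called PF-SMG, and used it to compute convex, concave, and disconnected fronts. Its steps use sampled gradients, but its dominance test uses the exact values of $F$, which are unavailable in~\eqref{eq:problem}. They give no complexity bound for it, and they name nonconvexity and noise reduction as open directions for their approach. We know of no published sample complexity bound for a nonconvex list method in which the dominance test is also sampled.

\subsection{Contributions of this paper}

A complexity theory for fronts needs a target. Stationarity of every point of the list is too weak, because a list with one point meets it. We ask that the point chosen from the list be stationary for the preferences that led to choosing it, whatever these are (Definition~\ref{def:front}). For convex objectives, such a list approximates the entire Pareto front.

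Let $L$ be the Lipschitz constant of the gradients, $R$ the range of the objectives, and $\sigma^2$ and $\tau^2$ the variances of the sampled gradients and values. Our main result (Theorems~\ref{th:upper} and~\ref{th:lower}) is that, for $m\ge2$, $\tau\ge\sigma\sqrt{R/L}>0$, and small $\eps$, the optimal number of evaluations is of order
\[
\left(\frac{LR}{\eps^2}\right)^{m}\frac{\sigma\tau L}{\eps^{3}},
\]
up to one logarithmic factor. The exponent $2m+3$ is optimal for all fixed $\sigma,\tau>0$. Two objectives thus cost $\eps^{-7}$. The formula does not extend to $m=1$, where the rate is $\eps^{-4}$. Table~\ref{tab:rates} lists the consequences for other kinds of information.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Information & One point & Front, $m\ge2$ (this paper)\\
\midrule
Sampled gradients, exact values & $\cO(\eps^{-4})$ & $\tilde{\cO}(\eps^{-2m-2})$\\
Sampled gradients and values & $\cO(\eps^{-4})$ & $\tilde\Theta(\eps^{-2m-3})$\\
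The same, with smooth reusable samples & $\cO(\eps^{-3})$ & $\tilde\Theta(\eps^{-2m-3})$\\
Sampled gradients only & $\cO(\eps^{-4})$ & $\tilde\Omega(\eps^{-4m})$\\
\bottomrule
\end{tabular}
\caption{Numbers of evaluations. A tilde hides a factor $\log(1/\eps)$. The middle column follows from~\cite{SPIDER,GL} applied to a fixed weighted sum.}\label{tab:rates}
\end{table}

The exponent arises as follows. A list method may accept $\eps^{-2m}$ points, and it compares their values to accuracy $\eps^2$. Sampling each value separately costs $\eps^{-4}$ per point. We reduce the average cost to $\eps^{-3}$ by sampling values only at well separated points and integrating gradients in between. The harder result is that no algorithm can avoid this cost. We construct problems whose fronts contain about $\eps^{1-2m}$ forks. At each fork one must decide which of two distant branches dominates the other, and each decision takes $\eps^{-4}$ samples.

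Several of the tools are borrowed. The count of accepted points is the packing argument of~\cite{CDGR,PY}. The hierarchy of separated points resembles a cover tree~\cite{BKL}, and samples are allocated to its scales as in multilevel Monte Carlo~\cite{Giles}. Hiding a long path in a function is a classical route to lower bounds~\cite{CDHS,HPV,Vavasis}. The main new ingredients are the forks and the proof that every stationary front has to resolve them.

\subsection{Organization of this paper}

Section~\ref{sec:front} defines stationary fronts and the sampling model. Section~\ref{sec:upper} presents the algorithm and its complexity. The lower bound is proved in Section~\ref{sec:lower}, with two calculations deferred to the appendices. Section~\ref{sec:conclusions} discusses what remains open.

\section{Stationary fronts and the sampling model}\label{sec:front}

A starting point $x_0$ is given. The first two assumptions are the usual ones in the analysis of list methods (see~\cite{CDGR,LL}).

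\begin{assumption}\label{ass:L}
(\textbf{Smoothness}) Each $\nabla f_i$ is $L$-Lipschitz continuous on $\R^n$.
\end{assumption}

\begin{assumption}\label{ass:R}
(\textbf{Bounded range}) $F$ maps $\{x: f_i(x)\le f_i(x_0)\text{ for some }i\}$ into an axis-parallel cube of side $R$.
\end{assumption}

\begin{assumption}\label{ass:noise}
(\textbf{Unbiased samples}) For all $x$ and $i$, the sampled value $f_i(x,w)$ and the sampled gradient $g_i(x,w)$ have means $f_i(x)$ and $\nabla f_i(x)$, and
\[
\E|f_i(x,w)-f_i(x)|^2\le\tau^2,\qquad \E\|g_i(x,w)-\nabla f_i(x)\|^2\le\sigma^2 .
\]
\end{assumption}

An algorithm knows these constants and may be randomized. In one \emph{evaluation} it chooses a point $x$ and either a fresh copy of $w$ or a copy used before, and it observes $f_i(x,w)$ and $g_i(x,w)$ for all $i$. It returns a list of points that it has evaluated. Some charge for the returned points is necessary, since a fine grid of a large ball could otherwise be returned for free.

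For a tolerance $\eps>0$ we set
\[
r=\frac{\eps}{10L},\qquad \delta=\eps r,\qquad K=\frac{LR}{\eps^2}.
\]
A \emph{preference} is a function $U:\R^m\to\R$, to be minimized, that is nondecreasing in each argument and satisfies $U(v+c\one)\le U(v)+c$ for $c\ge0$. Examples are the weighted sums $\lambda^\top v$ with $\lambda\in\Delta^m$, and the Chebyshev functions $U_a(v)=\max_i(v_i-a_i)$ with reference point $a\in\R^m$~\cite{Wierzbicki}.

\begin{definition}\label{def:front}
A finite nonempty list $\cL\subset\R^n$ is an \emph{$\eps$-stationary front} if, for every preference $U$, every minimizer $x$ of $U\circ F$ over $\cL$ satisfies
\begin{equation}\label{eq:front}
U(F(x))\le U(F(y))+\delta\qquad\text{for $y=x_0$ and for all $y$ with $\|y-x\|\le r$}.
\end{equation}
It is a \emph{weak} $\eps$-stationary front if this holds for all Chebyshev preferences.
\end{definition}

Condition~\eqref{eq:front} holds when $x_0$ and every point within distance $r$ of the list are dominated by the list up to $\delta$. This is the situation in which a list method stops making progress. It is a continuous version of the Pareto local optimum sets of~\cite{PSS}. The next proposition relates~\eqref{eq:front} to familiar conditions.

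\begin{proposition}\label{prop:meaning}
Let Assumption~\ref{ass:L} hold, and let $x$ satisfy~\eqref{eq:front} for a preference $U$.
\begin{enumerate}
\item[(a)] If $U(v)=\lambda^\top v$, then $\|\nabla_xS(x,\lambda)\|\le2\eps$.
\item[(b)] If $U=U_a$, then some $\lambda\in\Delta^m$ satisfies the approximate KKT conditions
\begin{equation}\label{eq:kkt}
\|\nabla_xS(x,\lambda)\|\le2\eps,\qquad U_a(F(x))-\lambda^\top(F(x)-a)\le2\delta .
\end{equation}
\item[(c)] If the $f_i$ are convex and $U=U_{F(x_*)}$, then $F(x)\le F(x_*)+\eps\max\{r,\|x-x_*\|\}\one$.
\end{enumerate}
\end{proposition}

\begin{proof}
Within distance $r$, linearizing $f_i$ causes an error of at most $Lr^2/2=\delta/20$. This gives (a). For (b), write $U_a$ as a maximum over $\lambda\in\Delta^m$, linearize, and exchange this maximum with the minimum over the ball. We obtain $\lambda\in\Delta^m$ with
\[
\big[U_a(F(x))-\lambda^\top(F(x)-a)\big]+r\|\nabla_xS(x,\lambda)\|\le\tfrac{21}{20}\delta,
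\]
and both terms on the left are nonnegative. For (c), take $y=x+s(x_*-x)$ with $s=r/\max\{r,\|x-x_*\|\}$. Convexity gives $U(F(y))\le(1-s)U(F(x))$, so that $U(F(x))\le\delta/s$.
\end{proof}

Our upper bound is for all preferences. Our lower bound already holds for weak fronts, and it uses the local part of~\eqref{eq:front} only through~\eqref{eq:kkt}.

\section{A Pareto-front method with a multilevel filter}\label{sec:upper}

With each accepted point $x$, the method stores an estimate $\hat F_x$ of $F(x)$ and an estimate $\hat G_x\in\R^{m\times n}$ of the Jacobian. It also stores a finite set $\mathcal{D}_x$ of trial steps of length at most $r$, with the property that every $d$ with $\|d\|\le r$ has some $d'\in\mathcal{D}_x$ satisfying $\hat G_xd'\le\hat G_xd+(\delta/10)\one$. A fine net in the row space of $\hat G_x$ has this property. Trial steps are tested on the linear model and cost no evaluations.

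Let $\bar\sigma=\max\{\sigma,\eps\}$, let $k_*$ be the least integer $k\ge0$ with $2^kr\ge\tau/\bar\sigma$, and set
\[
\delta_k=\frac{\delta}{400}\,2^{(k-k_*)/4},\qquad N=\lfloor(1+34K)^m\rfloor .
\]
The distance $\tau/\bar\sigma$ is the one at which integrating gradients becomes as expensive as sampling values.

\begin{algorithm}[ht]
\caption{Pareto-front method with a multilevel filter}\label{alg:main}
\begin{enumerate}
\item Accept $x_0$, give it rank $k_*$, and set $\cL=\{x_0\}$. Compute $\hat F_{x_0}$ from sampled values to accuracy $\delta/40$, and $\hat G_{x_0}$ to accuracy $\eps/20$.
\item \textbf{While} there are $x\in\cL$ and $d\in\mathcal{D}_x$ such that no $z\in\cL$ has $\hat F_z\le\hat F_x+\hat G_xd+(\delta/2)\one$:
\begin{enumerate}
\item If $N$ points have been accepted, stop. Otherwise accept $y=x+d$ and compute $\hat G_y$ to accuracy $\eps/20$.
\item Look for the least $k\in\{0,\ldots,k_*-1\}$ such that some previously accepted point $z$, in $\cL$ or not, has rank greater than $k$ and $\|y-z\|\le2^{k+1}r$.
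\item If there is such a $k$, give $y$ rank $k$. Estimate $F(y)-F(z)$ from sampled gradients to accuracy $\delta_k$, and add $\hat F_z$ to obtain $\hat F_y$.
\item Otherwise give $y$ rank $k_*$, and compute $\hat F_y$ from sampled values to accuracy $\delta/40$.
\item Remove from $\cL$ every $z$ with $\hat F_y\le\hat F_z$, and add $y$ to $\cL$.
\end{enumerate}
\item Return $\cL$.
\end{enumerate}
\end{algorithm}

Accuracies refer to each objective separately, and all estimates use fresh samples. We use the standard median device~\cite{NY}. An estimator with mean squared error at most $e^2/36$ is within $e/3$ of its target with probability at least $3/4$. Among $\cO(\log(1/\alpha'))$ independent copies, choose one that is within $2e/3$ of more than half of them. With probability at least $1-\alpha'$, such a copy exists and has error at most $e$.

Apart from this logarithmic factor, a Jacobian costs $\cO(\bar\sigma^2/\eps^2)$ evaluations and a directly sampled value costs $\cO(1+\tau^2/\delta^2)$. In Step~2(c) we use the midpoint rule
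\[
\frac1b\sum_{j=1}^b g_i\Big(z+\frac{j-1/2}{b}(y-z),\,w_j\Big)^\top(y-z).
\]
Its variance is at most $\sigma^2\|y-z\|^2/b$ and its bias is at most $L\|y-z\|^2/b$. Since $L\delta_k\le\bar\sigma^2$, it suffices to take
\begin{equation}\label{eq:bk}
b=b_k=\cO\Big(\frac{\bar\sigma^24^kr^2}{\delta_k^2}\Big)=\cO\Big(\frac{\bar\sigma^2}{\eps^2}\,4^k\,2^{(k_*-k)/2}\Big).
\end{equation}

\begin{theorem}\label{th:upper}
(\textbf{upper complexity bound}) Let Assumptions~\ref{ass:L}--\ref{ass:noise} hold, $K\ge1$, and $\alpha\in(0,1)$. Algorithm~\ref{alg:main} returns an $\eps$-stationary front with probability at least $1-\alpha$, and its number of evaluations is
\[
\cO\left(\Big[K^m\Big(\frac{\bar\sigma^2}{\eps^2}+\frac{\bar\sigma\tau L}{\eps^3}\Big)+\frac{\tau^2L^2}{\eps^4}\Big]\log\frac{2K}{\alpha}\right).
\]
On the same event,~\eqref{eq:front} also holds for every $x\in\cL$ that minimizes the computable quantity $U(\hat F_x)$.
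\end{theorem}

\begin{proof}
Take $\alpha'=\alpha/(2mN)$. With probability at least $1-\alpha$, every estimate has its stated accuracy, and we argue on this event. Ranks increase strictly along the links $y\mapsto z$ of Step~2(c). Hence every accepted point satisfies $\|\hat F_x-F(x)\|_\infty\le\delta/40+\sum_{k<k_*}\delta_k\le\delta/20$, and therefore
\begin{equation}\label{eq:model}
\|\hat F_x+\hat G_xd-F(x+d)\|_\infty\le3\delta/20\qquad\text{whenever }\|d\|\le r .
\end{equation}

For every accepted point $z$, the current list contains some $z'$ with $\hat F_{z'}\le\hat F_z$. Suppose that $y=x+d$ passes the test of Step~2. By~\eqref{eq:model}, for each previously accepted $z$ there is then an $i$ with $f_i(z)>f_i(y)+3\delta/10$. The case $z=x_0$ shows that $F(y)$ lies in the cube of Assumption~\ref{ass:R}. That cube is covered by at most $N$ cubes of side $3\delta/10$, and no two of these images lie in the same one. So the method never stops in Step~2(a).

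At termination, let $x\in\cL$ and $\|y-x\|\le r$. By the choice of $\mathcal{D}_x$ and~\eqref{eq:model}, some $z\in\cL$ satisfies
\[
F(z)\le F(y)+\big(\tfrac1{20}+\tfrac12+\tfrac1{10}+\tfrac3{20}\big)\delta\one=F(y)+\tfrac45\delta\one .
\]
Such a $z$ also exists for $y=x_0$. If $x$ minimizes either $U(F(\cdot))$ or $U(\hat F_\cdot)$ over $\cL$, then $U(F(x))\le U(F(z))+\delta/10$, and~\eqref{eq:front} follows.

It remains to count evaluations. Let $k\ge1$ and let $y\ne x_0$ have rank $k$. The test of Step~2(b) failed for $k-1$, so $y$ is farther than $2^kr$ from $x_0$ and from all earlier points of rank $k$. Also, $y$ is joined to $x_0$ by a chain of accepted points with steps of length at most $r$. The first $2^{k-1}$ points of this chain lie within $2^{k-1}r$ of $y$, so these groups of points are disjoint for different $y$ of rank $k$. Consequently at most $2^{1-k}N$ points other than $x_0$ have rank $k$. This is trivially true for $k=0$ as well.

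By~\eqref{eq:bk}, and up to the logarithmic factor, the Jacobians and Step~2(c) cost
\[
\cO\Big(\frac{N\bar\sigma^2}{\eps^2}\Big(1+\sum_{k<k_*}2^{(k_*+k)/2}\Big)\Big)=\cO\Big(\frac{N\bar\sigma^2}{\eps^2}\,2^{k_*}\Big),
\]
while the directly sampled values cost $(1+2^{1-k_*}N)\,\cO(1+\tau^2/\delta^2)$. The result follows from $\tau/(\bar\sigma r)\le2^{k_*}\le1+2\tau/(\bar\sigma r)$.
\end{proof}

\section{A lower bound for all algorithms}\label{sec:lower}

It helps to picture the objective space as a plane. A horizontal move trades one objective against another, and a downward move improves them all. If a point of a stationary front can slide horizontally, the front has to extend in that direction, unless something lower is already there.

We build a valley with many forks. At a fork, one branch continues to the right, while the other makes a detour to the left and comes back. The branches are then far apart in $\R^n$, and a hidden bit decides which of them is slightly lower. The detour prevents the upper branch from masking the beginning of the lower one. All wrong branches lead back to the left, so that none of them can serve as a front on its own.

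We first work in normalized units. Let $m\ge2$. The parameters are an integer $J\ge2$ (the number of stages), a noise amplitude $M\ge4$, and an edge length $\ell$. They are subject to
\begin{equation}\label{eq:params}
\ell^2\ge C_*J,\qquad 8\beta\ell\le J^{m-1},\qquad\text{where }\beta=\lceil8\log_2M\rceil\ge16 .
\end{equation}
Let $D$ be the largest multiple of $\beta$ with $(2D+4)\ell\le J^{m-1}$. Then $D\ge J^{m-1}/(4\ell)$.

The small constants $c_1,c_2,\eta$ below and the large constant $C_*$ depend only on $m$ and are fixed in this order. In particular, $\ell\ge\eta^{-2}$. In Subsections~\ref{sub:graph}--\ref{sub:forced}, the generic constants $c$, $C$, and those in $\cO(\cdot)$ do not depend on $\eta$.

\subsection{A graph with hidden forks}\label{sub:graph}

Each vertex $v$ has an integer \emph{position} $p_v$ and an integer \emph{level} $h_v$. An edge is either two-way, written $u\leftrightarrow v$, or one-way, written $u\to v$. A two-way edge is an \emph{exit} of both its ends, and a one-way edge is an exit of its tail only. An exit points left or right according to the position of its other end.

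Stage $j\in\{1,\ldots,J\}$ has its own hidden string $\theta\in\{0,1\}^D$. A binary string $s$ is \emph{correct} if it is a prefix of $\theta$. It is \emph{live} if $|s|<D$ and its first $\beta\lfloor|s|/\beta\rfloor$ bits agree with those of $\theta$. Wrong branches are thus cut off only once every $\beta$ bits. The vertices of the stage are listed below. The level of a vertex is its relative level minus $3j$.
\begin{center}
\begin{tabular}{llll}
\toprule
Vertex & Present for & Position & Relative level\\
\midrule
$\vr_p$ & $0\le p\le2D+1$ & $p$ & $1$\\
$\vo$ & & $-1$ & $0$\\
$\vb_s$ & $s$ empty, or $s\in\{s'0,s'1\}$ with $s'$ live & $2|s|$ & $0$ if $s$ is correct, else $1$\\
$\va_s$ & $s$ live & $2|s|+1$ & $0$ if $s$ is correct, else $1$\\
$\vc_s$ & $s$ live & $2|s|$ & $-1$ if $s1$ is correct, else $1$\\
$\vd_s$ & $s$ live & $2|s|+1$ & $-1$ if $s1$ is correct, else $1$\\
\bottomrule
\end{tabular}
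\end{center}
The stage is entered along $\vr_{2D+1}\leftrightarrow\cdots\leftrightarrow\vr_0\to\vo\leftrightarrow\vb_\emptyset$. Each live $s$ contributes the edges
\[
\vb_s\to\va_s,\qquad \va_s\leftrightarrow\vb_{s0},\qquad \va_s\to\vc_s\leftrightarrow\vd_s\leftrightarrow\vb_{s1},\qquad \vc_s\to\va_{s^-},
\]
where $s^-$ is $s$ without its last bit and $\va_{\emptyset^-}$ means $\vo$. The fork is $\va_s$, and the third item is the detour. If $j<J$, a one-way edge also leads from $\vb_\theta$ to the vertex $\vr_{2D+1}$ of stage $j+1$.

Let $V$ be the vertex set of the whole graph, and write $u\sim v$ for adjacency. The following facts can be read from the definition.
\begin{enumerate}
\item[(G1)] The graph is simple and its degrees are at most $5$. The positions of adjacent vertices differ by $1$, and their levels differ by at most $2$.
\item[(G2)] A vertex has at most one left exit and at most one right exit.
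\item[(G3)] Every vertex of relative level $1$ has a left exit. A vertex of relative level $0$ or $-1$ is the only one with its position and level, and it has a right exit unless it is $\vb_\theta$ in stage $J$.
\end{enumerate}

The \emph{height} of an edge at its end $v$ is $h_v$ if the edge is an exit of $v$, and $h_v+\frac12$ otherwise. A one-way edge therefore ends with a drop of $\frac12$. The \emph{line} of an edge $uv$ is the affine function on the interval between $\ell p_u$ and $\ell p_v$ that interpolates its two heights. We denote by $\Lambda_{vu}$ its height at $u$ minus its height at $v$, so that $|\Lambda_{vu}|\le\frac52$.

\subsection{The objective functions}

Positions are mapped to trade-offs by a long curve that does not come back close to itself. Let $I=[-2\ell,(2D+2)\ell]$ and $c_0=1/(4m)$.

\begin{lemma}\label{lem:curve}
There is a smooth curve $\gamma:I\to\R^m$ with $\|\gamma\|\le CJ$, $\|\gamma'\|\le1$, and $\|\gamma''\|\le c_0^2/20$, such that
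\[
\Gamma(t',t):=\max_i\big(\gamma_i(t')-\gamma_i(t)\big)\ \ge\ \min\{c_0|t'-t|,\,11\}\qquad\text{for all }t,t'\in I.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:curve}.
\end{proof}

Note that $\Gamma(t,t)=0$ and that $\Gamma$ is $1$-Lipschitz in each argument.

Give the vertices distinct \emph{names} in $\{1,\ldots,n\}$. We write $x_v$ and $e_v$ for the coordinate and the unit vector indexed by the name of $v$. Let $\mathcal{G}$ be the union of the segments $[\ell e_u,\ell e_v]$ over all edges, and let
\[
\Omega=\{x:\dist(x,\mathcal{G})<c_1\ell\},\qquad c_1\le1/100 .
\]
The starting point is $x_0=\ell e_{\vo}$, where $\vo$ is taken in stage $1$.

Two auxiliary functions are needed. The first one produces the drops:
\[
\varphi(y)=y/\eta\quad(y\le0),\qquad \varphi(y)=\tfrac12-\tfrac12(1-y/\eta)_+^2\quad(y\ge0).
\]
It is nondecreasing and equals $\frac12$ for $y\ge\eta$. Moreover, $\varphi(\eta/2)=\frac38$ and $\varphi'\ge1/(2\eta)$ on $(-\infty,\eta/2]$. The second one separates the edges that meet at a vertex. It is $\omega=\mu^2$, where
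\[
\mu(a,b)=\begin{cases}\dfrac{3ab}{a+b}-\dfrac{a+b}{3}&\text{if }0<a/2\le b\le2a,\\[1.5ex] \min\{a_+,b_+\}&\text{otherwise}.\end{cases}
\]
The two expressions agree to first order on the rays $a=2b>0$ and $b=2a>0$. The function $\omega$ is symmetric, nondecreasing in each argument, and positively homogeneous of degree two, and it has a Lipschitz continuous gradient.

For each vertex $v$ we define a position function, a level function, and a wall:
\begin{align*}
T^v(x)&=\ell p_v+\sum_{u\sim v}(p_u-p_v)x_u,\\
Y^v(x)&=h_v+\sum_{u\sim v}\Lambda_{vu}\frac{x_u}{\ell}+\sum_{u\to v}\varphi(x_u),\\
W^v(x)&=\Big(x_v+\sum_{u\sim v}x_u-\ell\Big)^2+{\sum_k}'x_k^2+\sum_{u\sim v}\min\{x_u,0\}^2+\sum_{\{u,u'\}}\omega(x_u,x_{u'}).
\end{align*}
The primed sum runs over all coordinates other than those of $v$ and its neighbors. The last sum runs over pairs of distinct neighbors of $v$.

Fix a smooth $\chi_1:\R\to[0,1]$ that vanishes on $(-\infty,\frac13]$ and equals $1$ on $[\frac25,\infty)$. On $\Omega$, set
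\[
\pi_v(x)=\frac{\chi_1(x_v/\ell)}{\sum_{u\in V}\chi_1(x_u/\ell)},\qquad (T,Y,W)=\sum_{v\in V}\pi_v\,(T^v,Y^v,W^v),\qquad H=Y+\eta^{-4}W .
\]

With $x\in\Omega$ we associate the vertex $v$ with the largest coordinate and the neighbor $v'$ of $v$ with the largest coordinate, breaking ties by name. We also set
\[
y=(x_{v'})_+,\qquad \bar x=(\ell-y)e_v+ye_{v'}\in\mathcal{G},\qquad \xi=x-\bar x .
\]
Only $\pi_v$ and $\pi_{v'}$ can be positive at $x$, and the latter only if $y>\ell/3$. On the middle part of the edge $vv'$, the functions attached to its two ends coincide. Hence
\begin{equation}\label{eq:foot}
T(\bar x)=\ell p_v+(p_{v'}-p_v)y,\qquad Y(\bar x)=h_v+\Lambda_{vv'}\,y/\ell+[v'\to v]\,\varphi(y),
\end{equation}
where $[\,\cdot\,]$ denotes an indicator. For $y\ge\eta$, $Y(\bar x)$ is the value of the line of $vv'$ at $T(\bar x)$.

\begin{lemma}\label{lem:wall}
If $c_1$ is small enough, then the following statements hold on $\Omega$.
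\begin{enumerate}
\item[(a)] $W\ge c\|\xi\|^2$ and $\xi^\top\nabla W\ge c\|\xi\|^2$.
\item[(b)] If $\pi_u(x)>0$, then $W^u(x)\le C\|\xi\|^2$, $|T^u(x)-T(\bar x)|\le C\|\xi\|$, and $|Y^u(x)-Y(\bar x)|\le C\|\xi\|/\eta$. The same bounds hold for $W$, $T$, and $Y$, and $T(x)\in I$.
\item[(c)] $\|\nabla\pi_u\|\le C/\ell$, $\|\nabla T\|\le C$, $\|\nabla Y\|\le C/\eta$, and $\|\nabla W\|\le C\ell$. The gradients of $\pi_u$, $T$, $Y$, and $W$ are locally Lipschitz with constants $C/\ell^2$, $C$, $C/\eta^2$, and $C$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:wall}.
\end{proof}

Let $\chi=\chi_2(W/\ell^2)$, where $\chi_2:\R\to[0,1]$ is smooth, equals $1$ on $(-\infty,c_2]$, and vanishes on $[2c_2,\infty)$. By Lemma~\ref{lem:wall}(a), we can fix $c_2$ so that $\chi$ vanishes near the boundary of $\Omega$. The objectives are
\begin{equation}\label{eq:F}
F=\chi\,\big(\gamma(T)+H\one\big)+(1-\chi)\,\ell^2\one\quad\text{on }\Omega,\qquad F=\ell^2\one\quad\text{elsewhere}.
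\end{equation}
We call $\{x\in\Omega:W(x)<c_2\ell^2\}$ the \emph{core}. On this open set, $F=\gamma(T)+H\one$.

The random variable $w$ consists of one independent \emph{coin} per vertex. The coin of $v$ takes the values $\pm M$, and its mean is the relative level of $v$. The sample function $F(\cdot,w)$ is given by~\eqref{eq:F} with each relative level replaced by its coin, and $g_i(\cdot,w)=\nabla f_i(\cdot,w)$.

\begin{lemma}\label{lem:admissible}
Outside the core, $F\ge\ell^2\one$. There is $L_0\ge1$, depending only on $m$, such that Assumptions~\ref{ass:L} and~\ref{ass:R} hold with $L=L_0$ and $R=CJ$. The noise $f_i(\cdot,w)-f_i$ has mean zero and is bounded by $CM$. Its gradient has mean zero, is bounded by $CM/\ell$, and is $(CM/\ell^2)$-Lipschitz.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:wall}, $Y\ge-3J-2-C\|\xi\|/\eta$, and $C\|\xi\|/\eta\le\frac12\eta^{-4}W+\cO(\eta^2)$. Thus $H\ge-5J+\frac12\eta^{-4}W$. If $W\ge c_2\ell^2$, this gives $\gamma_i(T)+H\ge\ell^2$ for small $\eta$ and large $C_*$, which proves the first claim.

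If $f_i(x)\le f_i(x_0)=\cO(J)$ for some $i$, then $x$ is in the core and $|H(x)|=\cO(J)$. Hence $\|F(x)\|=\cO(J)$, which is the bound on the range.

On $\Omega$, the function $\gamma_i(T)+H-\ell^2$, its gradient, and the local Lipschitz constant of its gradient are bounded by multiples of $\ell^2$, $\ell$, and $1$, with factors depending only on $m$ and $\eta$. For $\chi$, the corresponding bounds are $1$, $C/\ell$, and $C/\ell^2$. The product rule gives $L_0$.

Finally, let $\zeta_v$ be the coin of $v$ minus its mean. The noise equals
\[
\chi\sum_v\pi_v\Big(\zeta_v+\sum_{u\sim v}(\zeta_u-\zeta_v)\frac{x_u}{\ell}\Big).
\]
Since $|\zeta_v|\le2M$ and $|x_u|\le2\ell$ on $\Omega$, the product rule gives the remaining claims.
\end{proof}

\subsection{Every stationary front reaches the last stage}\label{sub:forced}

Let $\eps_0=\eta^2$, and let $\cL$ be a weak $\eps_0$-stationary front of~\eqref{eq:F}, with $L=L_0$. We use the reference points $\gamma(t)$ and define the $1$-Lipschitz function
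\[
\psi(t)=\min_{z\in\cL}U_{\gamma(t)}(F(z)),\qquad t\in I .
\]
A point $z\in\cL$ that attains this minimum is called a \emph{minimizer at $t$}. The comparison with $x_0$ in~\eqref{eq:front} gives $\psi\le CJ$. By Lemma~\ref{lem:admissible}, every minimizer thus lies in the core, where
\[
U_{\gamma(t)}(F(z))=H(z)+\Gamma(T(z),t).
\]
Let $H_*$ be the least value of $H$ among the points of $\cL$ in the core. Then $\min_I\psi=H_*$. We call $t$ \emph{low} if $\psi(t)\le H_*+10$.

The first lemma says that, at low values of $t$, the function $\psi$ follows the drawing of the graph.

\begin{lemma}\label{lem:local}
Let $z$ be a minimizer at a low $t$, and let $v,v',y,\bar z,\xi$ be associated with $z$. Then $|T(z)-t|\le10/c_0$, and the following hold.
\begin{enumerate}
\item[(a)] If $y>\eta$ (\emph{edge type}), then $t$ lies strictly between $\ell p_v$ and $\ell p_{v'}$, and $\psi(t)$ is within $2\eta$ of the line of $vv'$ at $t$.
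\item[(b)] If $y\le\eta$ (\emph{vertex type}), then $|T(z)-\ell p_v|\le2\eta$ and $h_v-\eta\le H(z)\le h_v+\frac12+\eta$. If in addition $H(z)\le h_v+\frac14$ and $|t-\ell p_v|\ge3\eta$, then $v$ has no exit pointing toward $t$.
\item[(c)] If $t=\ell p$ for an integer $p$, then $z$ is of vertex type, $p_v=p$, $|H(z)-h_v|\le\eta$, and $|\psi(t)-h_v|\le3\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $H(z)\ge H_*$, we have $\Gamma(T(z),t)\le10$. By Lemma~\ref{lem:curve}, $|T(z)-t|\le10/c_0$. Take $\lambda$ from~\eqref{eq:kkt} and set $q=\lambda^\top\gamma'(T(z))\in[-1,1]$. The first condition in~\eqref{eq:kkt} reads
\begin{equation}\label{eq:grad}
\|\nabla H(z)+q\nabla T(z)\|\le2\eta^2 .
\end{equation}
The second one gives $\lambda^\top(\gamma(T(z))-\gamma(t))\ge c_0|T(z)-t|-\eta^2$. By Taylor's formula, the left side is at most $q\,(T(z)-t)+\frac{c_0}{4}|T(z)-t|$. For $\eta\le c_0/16$ we conclude that
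\begin{equation}\label{eq:sign}
|T(z)-t|\ge\eta/4\quad\Longrightarrow\quad q\,\operatorname{sign}(T(z)-t)\ge c_0/2 .
\end{equation}
Taking the inner product of the vector in~\eqref{eq:grad} with $\xi$, and using Lemma~\ref{lem:wall}, we get $c\eta^{-4}\|\xi\|^2\le C\|\xi\|/\eta$. Therefore
\begin{equation}\label{eq:close}
\|\xi\|=\cO(\eta^3),\qquad T(z)=T(\bar z)+\cO(\eta^3),\qquad H(z)=Y(\bar z)+\cO(\eta^2).
\end{equation}
For $u\sim v$, let $\partial_u$ denote the derivative at $z$ along $e_u-e_v$, and let $\varsigma_u=p_u-p_v\in\{-1,1\}$.

(a) The coordinates $z_v$ and $z_{v'}$ exceed $\eta$, and all others are $\cO(\eta^3)$. For $u\in\{v,v'\}$ we thus have $\partial_{v'}W^u=0$, $\partial_{v'}T^u=\varsigma_{v'}$, and $\partial_{v'}Y^u=\Lambda_{vv'}/\ell$. The derivatives of the weights $\pi_u$ contribute $\cO(1/\ell)$ to $\partial_{v'}T$ and $\partial_{v'}H$, by Lemma~\ref{lem:wall} and~\eqref{eq:close}. Now~\eqref{eq:grad} gives $q=\cO(\eta^2)$, and~\eqref{eq:sign} gives $|T(z)-t|<\eta/4$. The claims follow from~\eqref{eq:foot} and~\eqref{eq:close}.

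(b) The bounds on $T(z)$ and $H(z)$ follow from~\eqref{eq:foot} and~\eqref{eq:close}. Near $z$ we have $\pi_v=1$, so~\eqref{eq:grad} yields
\begin{equation}\label{eq:dir}
\big|q\varsigma_u+[u\to v]\,\varphi'(z_u)+\eta^{-4}\partial_uW\big|\le\eta\qquad\text{for all }u\sim v .
\end{equation}
Here $\partial_uW=2\min\{z_u,0\}+\sum_{u'}\frac{\partial\omega}{\partial a}(z_u,z_{u'})$, where $u'$ runs over the other neighbors of $v$. This derivative is nonnegative if $z_u\ge0$, and it is nonpositive if all the $z_{u'}$ are negative.

Assume the two additional conditions, and suppose that $vu$ is an exit pointing toward $t$. By~\eqref{eq:sign}, $q\varsigma_u\le-c_0/2$. Let $u'$ be another neighbor, and suppose that $z_{u'}\ge0$.
\begin{itemize}
\item If $vu'$ is an exit of $v$, then $\varsigma_{u'}=-\varsigma_u$ by (G2). So $q\varsigma_{u'}\ge c_0/2$, contradicting~\eqref{eq:dir} for $u'$.
\item If $u'\to v$, then $z_{u'}\le\eta/2$. For $u'\ne v'$ this follows from~\eqref{eq:close}, and for $u'=v'$ from $\varphi(y)\le\frac14+\eta<\frac38$. So $\varphi'(z_{u'})\ge1/(2\eta)$, again contradicting~\eqref{eq:dir}.
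\end{itemize}
Hence all the $z_{u'}$ are negative and $\partial_uW\le0$. This contradicts~\eqref{eq:dir} for $u$.

(c) By (a), $z$ is of vertex type, and $p_v=p$ because $\ell$ is large. Suppose that $v'\to v$ and $y>0$. Then~\eqref{eq:dir} gives $\varphi'(y)+q\varsigma_{v'}\le\eta$. This is false for $y\le\eta/2$, where $\varphi'(y)\ge1/(2\eta)$. It is also false for $y>\eta/2$, where~\eqref{eq:sign} gives $q\varsigma_{v'}\ge c_0/2$. So the last term of~\eqref{eq:foot} vanishes, and the claims follow.
\end{proof}

For each integer $p$ such that $\ell p$ is low, fix a minimizer $z_p$ at $\ell p$. We say that its vertex is \emph{selected} at $p$. The lines of the edges may cross between two consecutive positions. The next lemma shows that $\psi$ cannot climb by passing repeatedly from one line to another.

\begin{lemma}\label{lem:barrier}
Let $t_0,t_1\in[\ell p,\ell(p+1)]\subset I$, in either order. On the segment from $t_0$ to $t_1$, let $B$ be an affine function with $B\le H_*+9$ and $|B'|\le3/\ell$. Assume that, for each edge between positions $p$ and $p+1$, its line minus $B$ is nonpositive throughout the segment, or at least $\frac12$ throughout it, or nonincreasing from $t_0$ to $t_1$.

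If $\psi(t_0)<B(t_0)+\frac18$ and $\psi(t_1)\ge B(t_1)+\frac14$, then some $t$ in the segment satisfies $\frac18\le\psi(t)-B(t)\le\frac14$ and has a minimizer of vertex type.
\end{lemma}

\begin{proof}
For $\vartheta\in[\frac18,\frac14]$, let $t_\vartheta$ be the first point after $t_0$ at which $\psi-B=\vartheta$. These points are low. Suppose that all their minimizers are of edge type. For each $\vartheta$ there is then a line whose difference with $B$ at $t_\vartheta$ is within $2\eta$ of $\vartheta$. By the hypothesis, this difference is nonincreasing. One line therefore cannot serve two values of $\vartheta$ that differ by more than $4\eta$, and at least $1/(40\eta)$ distinct lines occur.

On the other hand, these lines come within $1$ of $B$, and their two heights are multiples of $\frac12$ that differ by at most $\frac52$. The number of such affine functions is bounded by an absolute constant. This is a contradiction for small $\eta$.
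\end{proof}

\begin{lemma}\label{lem:step}
Let $v$ be selected at $p$, with $h_v\le H_*+6$, and let $p'=p\pm1$. Assume that every vertex with position $p$ and level $h_v$ has an exit toward $p'$. Among the edges between $p$ and $p'$ whose height at $p$ is at most $h_v$, let $h'$ be the largest level of an end at $p'$. Then a vertex of level at most $h'$ is selected at $p'$.
\end{lemma}

\begin{proof}
By (G1), $|h'-h_v|\le2$. Let $B$ be affine with $B(\ell p)=h_v$ and $B(\ell p')=h'+\frac12$. A line that starts at height at most $h_v$ does not exceed $B$, and any other line starts at least $\frac12$ above $B$. So the assumptions on $B$ in Lemma~\ref{lem:barrier} hold with $t_0=\ell p$ and $t_1=\ell p'$. By Lemma~\ref{lem:local}(c), it suffices to prove that
\begin{equation}\label{eq:goal}
\psi(\ell p')\le h'+\tfrac34+3\eta .
\end{equation}
Suppose that~\eqref{eq:goal} fails. Lemma~\ref{lem:barrier} provides $t$ and a minimizer $z$ of vertex type, whose vertex $\tilde v$ has position $p$ or $p'$.

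If the position is $p'$, then $|t-\ell p'|=\cO(1)$. Hence $H(z)\le\psi(t)\le B(t)+\frac14\le h'+\frac34+\eta$. Since $\psi(\ell p')\le H(z)+2\eta$, we obtain~\eqref{eq:goal}, a contradiction.

If the position is $p$, then $|T(z)-T(z_p)|\le4\eta$. As $z$ and $z_p$ are minimizers at $t$ and at $\ell p$, respectively, it follows that $|H(z)-H(z_p)|\le4\eta$. Thus $|H(z)-h_v|\le5\eta$. Levels are integers, so Lemma~\ref{lem:local}(b) gives $h_{\tilde v}=h_v$. The function $\psi-B$ is $2$-Lipschitz, is at most $3\eta$ at $\ell p$, and is at least $\frac18$ at $t$. Hence $|t-\ell p|\ge3\eta$. By Lemma~\ref{lem:local}(b), $\tilde v$ has no exit toward $p'$, contrary to the hypothesis.
\end{proof}

\begin{proposition}\label{prop:last}
The list $\cL$ contains a point whose largest coordinate is that of a vertex of stage $J$.
\end{proposition}

\begin{proof}
Choose $t_0$ with $\psi(t_0)=H_*$, and let $t_1$ be the least multiple of $\ell$ with $t_1\ge t_0$. Every line has slope less than $3/\ell$, so we may use Lemma~\ref{lem:barrier} with $B(t)=H_*+3(t-t_0)/\ell$. Either $\psi(t_1)<H_*+\frac{13}4$, or some minimizer $z$ of vertex type has $H(z)\le H_*+\frac{13}4$. In both cases $\psi\le H_*+\frac{13}4+2\eta$ at some multiple of $\ell$. So a vertex of level at most $H_*+4$ is selected.

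Let $j$ be the last stage that contains a selected vertex. All its vertices have level at most $H_*+6$. In the rest of the proof, levels and heights are relative to stage $j$. Every selected vertex has level at least $-1$, and those of level at most $1$ belong to stage $j$. Edges with an end in an earlier stage have both heights at least $\frac32$. Edges with both ends in later stages have both ends at level at most $-2$. Neither kind affects the upper bounds on $h'$ given below.

If the selected vertex at some position has level $1$, then (G3) and Lemma~\ref{lem:step} give a selected vertex of level at most $1$ one position to its left. The only vertex of the stage at position $-1$ is $\vo$. Hence some selected vertex has level at most $0$.

We claim that, if the selected vertex at $p<2D$ has level at most $0$, then the same is true at $p+1$. We apply Lemma~\ref{lem:step}, using (G3). For $p\ge0$, let $s$ be the correct string of length $\lfloor p/2\rfloor$.
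\begin{itemize}
\item Let $p=-1$. The only relevant edge is $\vo\leftrightarrow\vb_\emptyset$, because the edges into $\vo$ have height $\frac12$ there. Thus $h'=0$.
\item Let $p$ be even. The relevant edges are among $\vb_s\to\va_s$ and, if $s1$ is correct, $\va_s\to\vc_s$ and $\vc_s\leftrightarrow\vd_s$. Thus $h'\le0$.
\item Let $p\ge1$ be odd and $s0$ correct. The selected vertex is $\va_s$, and the only relevant edge is $\va_s\leftrightarrow\vb_{s0}$. Thus $h'=0$.
\item Let $p\ge1$ be odd and $s1$ correct. Suppose that $\va_s$ is selected, and apply the lemma to the left. The edge $\vb_s\to\va_s$ has height $\frac12$ at $\va_s$, so the relevant edges are $\va_s\to\vc_s$ and $\vd_s\leftrightarrow\vc_s$. Hence $\vc_s$ is selected at $p-1$. Now apply the lemma from $\vc_s$ to the right. The edge $\va_s\to\vc_s$ has height $-\frac12$ at $\vc_s$, so only $\vc_s\leftrightarrow\vd_s$ is relevant. The vertex selected at $p$ then has level $-1$, a contradiction. Therefore $\vd_s$ is selected at $p$. To its right the only relevant edge is $\vd_s\leftrightarrow\vb_{s1}$, and $h'=0$.
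\end{itemize}
By the claim, $\vb_\theta$ is selected at $2D$. If $j<J$, one more application of Lemma~\ref{lem:step} gives a selected vertex of level at most $-2$, contradicting the choice of $j$.
\end{proof}

\subsection{The cost of reaching the last stage}

We now choose the hidden strings and the names independently and uniformly at random. Set
\[
Q_0=\Big\lfloor\frac{\beta M^2}{1000}\Big\rfloor,\qquad P=\frac{(J-1)D}{\beta},\qquad Q=\frac{PQ_0}{2},\qquad n=|V|\,\lceil20Q+1\rceil .
\]
For $M\ge100$, we have $Q\ge cJ^mM^2/\ell$.

\begin{proposition}\label{prop:info}
An algorithm that makes fewer than $Q$ evaluations returns a weak $\eps_0$-stationary front with probability less than $1/2$.
\end{proposition}

\begin{proof}
Divide each stage into $D/\beta$ \emph{blocks}. The $k$-th block contains $\va_s,\vc_s,\vd_s,\vb_{s0},\vb_{s1}$ for the live strings with $(k-1)\beta\le|s|<k\beta$. The first block also contains $\vo$, $\vb_\emptyset$, and the $\vr_p$. Number the blocks of all stages consecutively, and let $\theta^i\in\{0,1\}^\beta$ be the hidden bits of block $i$. The first $J-1$ stages consist of blocks $1,\ldots,P$.

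Label each vertex by its block, its type, and the part of its string inside the block. With these labels, the vertices and edges inside a block do not depend on the hidden bits, and the levels in block $i$ depend only on $\theta^i$. Let $s$ be the correct string that ends block $i$. We call $\vb_s$ and $\va_{s^-}$ the \emph{gates} of the block. Every edge from blocks $1,\ldots,i$ to later blocks has an end at one of these gates. A given label is a gate for at most two values of $\theta^i$.

Consider an evaluation at $x$. If the index of the largest coordinate of $x$ is not a name, then $x\notin\Omega$, and the answer consists of the values $\ell^2\one$ and zero gradients. If it is the name of $v$, the answer is determined by the names, labels, edges, and coins within graph distance two of $v$. This neighborhood has at most $26$ vertices.

We run the algorithm in a modified experiment that is divided into phases. At the start of phase $i$ we reveal $\theta^1,\ldots,\theta^{i-1}$ and the names in blocks $1,\ldots,i$. An evaluation whose vertex lies in a later block is called \emph{lucky}, and it is answered as if $x\notin\Omega$. Any other evaluation whose neighborhood contains a gate of block $i$ ends the phase, and it is answered and counted in the next phase. All remaining evaluations are answered truthfully.

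The modified experiment agrees with the real one until the first lucky evaluation. Given its history, the unrevealed names are uniformly distributed among the indices not yet revealed as names. So a lucky evaluation occurs with probability at most $Q|V|/(n-|V|)\le1/20$.

Call a phase \emph{short} if it ends before $Q_0$ evaluations have been answered in it. Condition on the history at the start of phase $i$, on the internal randomness of the algorithm, and on the coins of earlier blocks. Then $\theta^i$ is uniform, and no coin of block $i$ has been seen. Continue the algorithm for up to $Q_0$ evaluations on the graph formed by blocks $1,\ldots,i$ alone. This run coincides with the phase until the phase ends. Let $\mathbb{P}_1$ be the joint law of $\theta^i$ and the coins of block $i$ seen in the run. Let $\mathbb{P}_0$ be the corresponding law when these coins are fair. Let $E$ be the event that some neighborhood in the run contains a gate. A short phase implies $E$.

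Under $\mathbb{P}_0$ the run is independent of $\theta^i$. Since $\beta\le2^{\beta/4}$ and $M^2\le2^{\beta/4}$,
\[
\mathbb{P}_0(E)\le52\,Q_0\,2^{-\beta}\le2^{-\beta/2}.
\]
A new coin has Kullback--Leibler divergence at most $1/M^2$ from a fair one, and a coin seen before contributes nothing. The chain rule gives $\mathrm{KL}(\mathbb{P}_1\|\mathbb{P}_0)\le26Q_0/M^2$. By the data processing inequality, as in the proof of Fano's inequality,
\[
\mathbb{P}_1(E)\le\frac{\mathrm{KL}(\mathbb{P}_1\|\mathbb{P}_0)+\log2}{\log(1/\mathbb{P}_0(E))}\le\frac{0.026\,\beta+\log2}{(\beta/2)\log2}\le0.21 .
\]

The expected number of short phases among the first $P$ is therefore at most $0.21P$. To complete these phases with fewer than $PQ_0/2$ evaluations, more than half of them must be short. By Markov's inequality, this has probability at most $0.42$. So with probability at least $1-0.42-0.05>1/2$, no evaluated point has its largest coordinate at a vertex of stage $J$. Proposition~\ref{prop:last} completes the proof.
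\end{proof}

It remains to return to the original units.

\begin{theorem}\label{th:lower}
(\textbf{lower complexity bound}) Let $m\ge2$ and $L,R,\sigma,\tau>0$, and set $\underline\sigma=\min\{\sigma,\tau\sqrt{L/R}\}$. There is $c>0$, depending only on $m$, such that the following hold for all sufficiently small $\eps$, in a dimension $n$ bounded by a polynomial in $1/\eps$.
\begin{enumerate}
\item[(a)] For every algorithm that makes at most
\[
c\left(\frac{LR}{\eps^2}\right)^m\frac{\underline\sigma\,\tau L}{\eps^3}
\]
evaluations, there is a problem satisfying Assumptions~\ref{ass:L}--\ref{ass:noise} on which it fails, with probability at least $1/2$, to return a weak $\eps$-stationary front. In this problem the noise is bounded, $g_i(\cdot,w)=\nabla f_i(\cdot,w)$, and every $g_i(\cdot,w)$ is $(L+\sigma^2/\tau)$-Lipschitz.
\item[(b)] For every algorithm that observes only sampled gradients and makes at most
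\[
c\left(\frac{LR}{\eps^2}\right)^{2m-1}\frac{\sigma^2}{\eps^2\log(1/\eps)}
\]
evaluations, the same failure occurs on a problem satisfying Assumptions~\ref{ass:L} and~\ref{ass:R} and the gradient part of Assumption~\ref{ass:noise}.
\end{enumerate}
\end{theorem}

\begin{proof}
Replace $F(x,w)$ by $\kappa_1F(x/\kappa_2,w)$ and $x_0$ by $\kappa_2x_0$, where $\kappa_2=L_0\eps/(L\eps_0)$ and $\kappa_1=\kappa_2\eps/\eps_0$. The gradients of the objectives become $L$-Lipschitz, and weak $\eps$-stationary fronts correspond to weak $\eps_0$-stationary fronts of the normalized problem. By Lemma~\ref{lem:admissible}, the range, the value noise, the gradient noise, and the Lipschitz constant of the gradient noise are at most
\[
\frac{\eps^2J}{L},\qquad\frac{\eps^2M}{L},\qquad\frac{\eps M}{\ell},\qquad\frac{LM}{\ell^2},
\]
respectively, times a constant depending only on $m$. Take $J=\lfloor c'K\rfloor$. Here and below, $c'$ is a small constant and $C'$ is a large one.

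For (a), take $M=c'\tau L/\eps^2$ and $\ell=C'\tau L/(\underline\sigma\eps)$. The four quantities are then at most $R$, $\tau$, $\sigma$, and $\sigma^2/\tau$. The first condition in~\eqref{eq:params} holds because $\ell^2\ge C'^2K$. The second one holds for small $\eps$, because $\beta\ell$ grows like $\eps^{-1}\log(1/\eps)$ while $J^{m-1}$ grows at least like $\eps^{-2}$. We obtain $Q\ge cJ^mM^2/\ell$, which is of order $K^m\underline\sigma\tau L/\eps^3$.

For (b), take $\ell=J^{m-1}/(C'\log(1/\eps))$ and $M=c'\sigma\ell/\eps$. The gradient noise is at most $\sigma$. For small $\eps$ we have $\beta=\cO(\log(1/\eps))$, and~\eqref{eq:params} holds. Now $J^mM^2/\ell$ is of order $K^{2m-1}\sigma^2/(\eps^2\log(1/\eps))$.

In both cases $|V|=\cO(JD2^\beta)$, so $n$ is polynomial in $1/\eps$. Proposition~\ref{prop:info} bounds the success probability on average over the strings and names, and hence for some fixed choice of them.
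\end{proof}

For $\tau\ge\sigma\sqrt{R/L}$ and small $\eps$, part~(a) matches Theorem~\ref{th:upper} in all of $L$, $R$, $\sigma$, $\tau$, and $\eps$, up to the logarithm. It allows smooth sample functions and the reuse of samples, so it covers variance-reduced methods.

\section{Conclusions}\label{sec:conclusions}

A stationary Pareto front of $m\ge2$ nonconvex stochastic objectives costs $\eps^{-2m-3}$ evaluations in the worst case, up to a logarithm. A single stationary point can be found from local information alone. A front also requires comparing the values of distant points, and these comparisons determine the rate. They make function values indispensable, and they remove the gain that variance reduction brings for one point.

Some questions remain open. Our constants depend on $m$, and the lower bound needs a dimension that grows polynomially in $1/\eps$. For $\tau<\sigma\sqrt{R/L}$, the two bounds agree in $\eps$ but not in the other parameters. For methods that use gradients alone, we have proved only a lower bound. The lower bound also uses the requirement that the best point of the list be stationary, and a list that merely contains some stationary point for each preference may be cheaper. Finally, Algorithm~\ref{alg:main} chooses its trial steps from a linear model. We do not know whether the random steps of PF-SMG, combined with the multilevel filter, attain the same rate.

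\appendix

\section{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

Let $\rho$ be the arc-length parametrization of a back-and-forth Hamiltonian path in the grid $\{0,\ldots,J\}^{m-1}$. Its length is at least $J^{m-1}$, which is at least the length of $I$. Extend it affinely at both ends, and convolve it with a fixed smooth probability density supported in $[-\frac1{20},\frac1{20}]$. On the original interval, the resulting curve $\tilde\rho$ satisfies $\|\tilde\rho-\rho\|\le\frac1{20}$, $\|\tilde\rho'\|\le1$, and $\|\tilde\rho''\|\le C$.

A parameter interval of length less than $1$ contains at most one corner of $\rho$, and that corner is a right angle. On such an interval, some unit vector has inner product at least $1/\sqrt2$ with $\rho'$. Hence $\|\tilde\rho(t')-\tilde\rho(t)\|\ge|t'-t|/\sqrt2$ when $|t'-t|\le\frac12$.

When $|t'-t|\ge\frac12$, we have $\|\rho(t')-\rho(t)\|\ge1/(2\sqrt2)$, because disjoint edges of the grid are at distance at least $1$. In both cases,
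\[
\|\tilde\rho(t')-\tilde\rho(t)\|\ge\tfrac14\min\{|t'-t|,1\}.
\]

Identify $\R^{m-1}$ isometrically with the hyperplane $\one^\perp\subset\R^m$, on which $\max_iv_i\ge\|v\|/m$. For a sufficiently large constant $A$ depending only on $m$, the curve $\gamma(t)=A\,\tilde\rho((t+2\ell)/A)$ has all the required properties. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:wall}}\label{app:wall}

Let $e=\dist(x,\mathcal{G})$. A nearest point of $\mathcal{G}$ lies on some edge $vu$ at $v$. If $u=v'$, then $\|\xi\|\le(1+\sqrt2)e$. Otherwise $x_u\le x_{v'}\le e$, so the nearest point is within $2\sqrt2e$ of $\ell e_v$, and $\bar x$ is within $\sqrt2e$ of $\ell e_v$. In both cases $\|\xi\|\le6e\le6c_1\ell$.

We have $\xi_v=x_v+y-\ell$, $\xi_{v'}=\min\{x_{v'},0\}$, and $\xi_k=x_k$ for all other coordinates. The first three terms of $W^v(x)$ are therefore
\[
\Big(\xi_v+\sum_{u\sim v}\xi_u\Big)^2+{\sum_k}'\xi_k^2+\sum_{u\sim v}\min\{\xi_u,0\}^2 .
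\]
These terms, and the terms $\omega(x_u,x_{u'})$ that do not involve $v'$, are nonnegative and positively homogeneous of degree two in $\xi$. Their derivative along $\xi$ is twice their value.

A remaining term $\omega(x_{v'},x_u)$ vanishes together with its gradient unless $0<x_u\le x_{v'}$, and in that case $\xi_{v'}=0$. For $0<b\le a$, the formula for $\mu$ gives $\frac56b\le\mu(a,b)\le b$ and $\frac{\partial\mu}{\partial b}(a,b)\ge\frac5{12}$. So this term is at most $(\xi_u)_+^2$, and both the term and its derivative along $\xi$ are at least $\frac{25}{36}(\xi_u)_+^2$. Since the degrees are bounded, we obtain
\begin{equation}\label{eq:chart}
c\|\xi\|^2\le W^v(x)\le C\|\xi\|^2,\qquad \xi^\top\nabla W^v(x)\ge c\|\xi\|^2 .
\end{equation}

If $\pi_{v'}(x)>0$, then $x_v,x_{v'}>\ell/3$, and all other coordinates are less than $\ell/100$ in absolute value. In $W^{v'}$ we then have $\omega(x_v,x_u)=(\xi_u)_+^2$ near $x$. So $W^{v'}(x)$ is a homogeneous function of degree two of $\xi$, and~\eqref{eq:chart} holds for it too.

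The functions $T^u$ and $Y^u$ are Lipschitz with constants $C$ and $C/\eta$. Whenever $\pi_u(x)>0$, they take the values~\eqref{eq:foot} at $\bar x$. This proves the bounds in (b). For small $c_1$ it also gives $|T(x)-T(\bar x)|\le\ell$, so that $T(x)\in I$.

The denominator of $\pi_u$ lies in $[1,2]$ on $\Omega$. Hence $\|\nabla\pi_u\|\le C/\ell$ and $\|\nabla^2\pi_u\|\le C/\ell^2$. By~\eqref{eq:chart}, $W\ge c\|\xi\|^2$ and $\xi^\top\nabla W\ge c\|\xi\|^2-C\|\xi\|^3/\ell$. This gives (a) for small $c_1$.

For (c), write $T=T^v+\pi_{v'}(T^{v'}-T^v)$ near $x$, and similarly for $Y$ and $W$. Where $\pi_{v'}>0$, the three differences are bounded by $C\ell$, $C\ell/\eta$, and $C\ell^2$. The gradients of $T^u$, $Y^u$, and $W^u$ are bounded on $\Omega$ by $C$, $C/\eta$, and $C\ell$, and they are Lipschitz with constants $0$, $C/\eta^2$, and $C$. The product rule proves (c). \hfill$\Box$

\end{document}
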